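\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\aut}{\mathfrak{A}}
\newcommand{\product}{\mathcal{P}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\nxt}{\mathrm{Nxt}}

\title{Optimal Strategies in Regular Weighted Limit Games\\ by Greedy Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Murano, Rubin, and Zimmermann: in regular weighted limit games on finite arenas with nonnegative integer weights, optimal finite-state strategies exist and can be computed in polynomial time. The proof shrinks the set of target vertices one vertex at a time, always dropping the one from which it is most expensive to return to the set. It also improves the bound on the running time and gives a memory bound that is tight up to a constant factor.
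\end{abstract}

\section{Introduction}

In reactive synthesis, a controller is obtained as a strategy in an infinite game against its environment. For finite game graphs and $\omega$-regular specifications, B\"uchi and Landweber~\cite{BL69} showed that one can decide whether a correct controller exists, and that finite memory is enough to implement it. Correct controllers may still differ widely in quality. A robot that must return to its base again and again, for instance, should also keep its longest excursion short.

Murano, Rubin, and Zimmermann~\cite{MRZ20} introduced weighted limit games to study such requirements. The game takes place on a finite graph~$(V,E)$ with colored vertices and nonnegative integer weights on the edges. A deterministic finite automaton with states~$Q$ and accepting states~$F$ reads the colors along the play. The controller wants it to accept infinitely often, and pays the supremum of the weights accumulated while waiting for the next acceptance. The main theorem of~\cite{MRZ20} says that she has an optimal finite-state strategy, and that one can be computed in time~$\bigo(|V|^3 |E| |Q|^2 |F|^2)$ with unit-cost arithmetic.

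The original proof nests two fixed-point iterations over rankings of the vertices. For each of them, it analyzes the times at which ranks stabilize and proves a separate bound on the speed of convergence. Optimality is certified by a strategy for the environment that distinguishes three types of vertices.

Our proof rests on one greedy rule. In the product of the graph and the automaton, take all accepting vertices as targets. Find the target from which it is most expensive to reach a target again, strike it from the list, and repeat until the list is empty. The controller plays optimally by choosing one of these lists at the start and heading for it forever. The environment certifies this by going through the lists backwards. As each round removes one target, there is no convergence to analyze. For the games described above, we obtain the following.

\begin{enumerate}
\item The main theorem of~\cite{MRZ20} follows from three short lemmas, which rely on no outside result. They also provide an optimal finite-state strategy for the environment.
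\item The running time drops to $\bigo(|V|^2 |E| |Q|^2 |F|)$, again with unit-cost arithmetic.
\item The controller needs at most $|V||Q|$ memory states instead of $|V||Q||F|$, an improvement anticipated in~\cite{MRZ20}. If the initial vertex is fixed, a case left open there, $|Q|$ states suffice.
\end{enumerate}

Two ingredients are well known. The first lemma is Dijkstra's algorithm for games~\cite{KBB08}, which we prove in full so that no part of the argument is hidden. Discarding a worst element again and again is a classical method for bottleneck problems~\cite{Epp25,MB83}. What we add is the observation that this method solves weighted limit games, together with the two strategies that prove it. Section~\ref{sec-related} gives further credits, and the appendix contains the proofs of the lemmas.

\section{Definitions}

We use the model of~\cite{MRZ20}. Values lie in $\nats \cup \{\infty\}$, where $0 \in \nats$, addition and order are extended in the usual way, and $\min\emptyset = \infty$.

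\paragraph*{Finite Automata}
We write a deterministic finite automaton (DFA) over a finite set~$C$ of colors as $\aut = (Q,C,q_I,\delta,F)$, with initial state~$q_I$, transition function~$\delta\colon Q\times C\to Q$, and accepting states~$F \subseteq Q$. Its language is~$L(\aut)$.

\paragraph*{Infinite Games}
An arena $\arena = (V,V_0,V_1,E,w,c)$ is a finite directed graph~$(V,E)$ without dead ends, with a partition $V = V_0 \cup V_1$, weights $w\colon E\to\nats$, and colors $c\colon V\to C$. Player~$0$ (the controller, she) moves at the vertices in $V_0$, and Player~$1$ (the environment, he) at those in $V_1$. Plays are infinite paths. For a finite path, $w(v_0\cdots v_j)$ is the sum of its edge weights and $c(v_0\cdots v_j)$ is its sequence of colors.

A strategy for Player~$p$ assigns to every finite path ending in $V_p$ a successor of its last vertex. A play is consistent with the strategy if all moves of Player~$p$ follow this assignment. The strategy is positional if it depends on the last vertex only. In that case, every suffix of a consistent play is consistent as well.

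\paragraph*{Finite-state Strategies}
A finite-state strategy for Player~$p$ is given by a finite set~$M$ of memory states and maps $\init\colon V\to M$, $\upd\colon M\times V\to M$, and $\nxt\colon V_p\times M\to V$. Along a play~$v_0v_1\cdots$, the memory takes the values $\mu_0 = \init(v_0)$ and $\mu_{j+1} = \upd(\mu_j,v_{j+1})$. At $v_j\in V_p$, the strategy moves to the successor~$\nxt(v_j,\mu_j)$.

\paragraph*{The Product}
The product~$\product$ of $\arena$ and $\aut$ has the vertex set $U = V\times Q$, and Player~$p$ moves at $U_p = V_p\times Q$. For all $(v,v')\in E$ and $q\in Q$, it has an edge of weight~$w(v,v')$ from $(v,q)$ to $(v',\delta(q,c(v')))$. The vertices in $T = V\times F$ are called targets. We denote the numbers of vertices, edges, and targets by
\[ n = |V||Q|, \qquad m = |E||Q|, \qquad k = |V||F|. \]

Let $\hat v = (v,\delta(q_I,c(v)))$ for $v \in V$. Every play $\rho = v_0v_1\cdots$ of $\arena$ is the projection of exactly one play~$\ext(\rho)$ of $\product$ that starts in $\hat v_0$. The two plays have the same edge weights, and $\ext(\rho)$ is at a target at position~$j$ exactly if $c(v_0\cdots v_j)\in L(\aut)$. By keeping track of the state of $\aut$, a player can follow a strategy for $\product$ while playing in $\arena$. For each resulting play~$\rho$, the play~$\ext(\rho)$ is consistent with that strategy.

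\section{Weighted Limit Games}

An arena~$\arena$ and a DFA~$\aut$ form a regular weighted limit game. In this game, Player~$0$ aims to minimize the value of the play $\rho = v_0v_1\cdots$, which is
\[
\val(\rho) = \sup_{j\in\nats}\ \min\{\, w(v_j\cdots v_{j'}) \mid j'>j \text{ and } c(v_0\cdots v_{j'})\in L(\aut) \,\}.
\]
For a strategy~$\sigma$ of Player~$0$, let $\val(\sigma,v)$ be the supremum of the values of the plays from $v$ that are consistent with $\sigma$. We call $\sigma$ optimal if $\val(\sigma,v)\le\val(\sigma',v)$ for all her strategies~$\sigma'$ and all $v\in V$. Optimality for Player~$1$ is dual. If $F=\emptyset$, all plays have value~$\infty$ and any positional strategy is optimal. So we assume $F\neq\emptyset$ throughout.

The following is Theorem~1 of~\cite{MRZ20}, with a memory bound added and a smaller running time.

\begin{theorem}\label{thm-main}
Let $\arena$ be a finite arena with nonnegative integer weights and let $\aut$ be a DFA, as above.
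\begin{enumerate}
\item In the weighted limit game formed by $\arena$ and $\aut$, Player~$0$ has an optimal finite-state strategy with at most $|V||Q|$ memory states.
\item Such a strategy can be computed from $\arena$ and $\aut$ in time~$\bigo(|V|^2|E||Q|^2|F|)$ in the unit-cost model.
\end{enumerate}
\end{theorem}

We work in the product. For a set $X\subseteq U$ and a play $\pi = u_0u_1\cdots$ of $\product$, define
\[
\reach_X(\pi) = \min\{\, w(u_0\cdots u_j) \mid j>0 \text{ and } u_j\in X \,\}
\qquad\text{and}\qquad
\val(\pi) = \sup_{j\in\nats}\ \reach_T(u_ju_{j+1}\cdots).
\]
Then $\val(\rho) = \val(\ext(\rho))$ for every play~$\rho$ of $\arena$. As weights are nonnegative, the minimum in $\reach_X$ is attained at the first visit to $X$ after position~$0$, if there is one. Subsection~\ref{sec-reach} shows how to play optimally for $\reach_X$, and Subsection~\ref{sec-limit} derives the theorem from this.

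\subsection{Optimal Strategies for Reaching a Set}\label{sec-reach}

Fix $X\subseteq U$. We maintain a label~$d(u)$ for every $u\in U$, initially~$\infty$. The current labels determine \emph{prices}. The price of an edge~$(u,u')$ is
\[
w(u,u') \ \text{ if } u'\in X, \qquad\qquad w(u,u')+d(u') \ \text{ if } u'\notin X.
\]
The price of a vertex in $U_0$ is the least price of its outgoing edges, and the price of a vertex in $U_1$ is the greatest. As long as some vertex has an infinite label and a finite price, we perform the following step.
\begin{quote}
Among the vertices with infinite label, take a vertex~$u$ of least price. If $u\in U_0$, let $\sigma_X$ move from $u$ along a currently cheapest edge. Then \emph{settle} $u$ by setting $d(u)$ to its price.
\end{quote}
Let $d_X$ be the final labeling. At vertices of $U_0$ that were never settled, let $\sigma_X$ move along an arbitrary edge. At every vertex of $U_1$, let $\tau_X$ move along an edge of greatest final price. Thus $\sigma_X$ and $\tau_X$ are positional strategies in $\product$ for Player~$0$ and Player~$1$. Each vertex is settled at most once, and computing all prices from scratch takes time~$\bigo(m)$. So the procedure runs in time~$\bigo(nm)$.

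\begin{lemma}\label{lem-reach}
Let $\pi$ be a play of $\product$ starting in $u$.
\begin{enumerate}
\item If $\pi$ is consistent with $\sigma_X$, then $\reach_X(\pi)\le d_X(u)$.
\item If $\pi$ is consistent with $\tau_X$, then $\reach_X(\pi)\ge d_X(u)$.
\end{enumerate}
\end{lemma}

In particular, for $u\in X$ the label~$d_X(u)$ is the cost of returning to $X$. Cycles of weight zero need no special care: from a settled vertex, $\sigma_X$ only allows moves into $X$ or to vertices settled earlier.

\subsection{Optimal Strategies for the Limit Condition}\label{sec-limit}

We construct sets $T = X_1\supset X_2\supset\cdots\supset X_{k+1} = \emptyset$, and abbreviate $d_{X_i}$, $\sigma_{X_i}$, $\tau_{X_i}$ by $d_i$, $\sigma_i$, $\tau_i$. For $i = 1,\ldots,k$,
\[
\text{choose } x_i\in X_i \text{ with } d_i(x_i) \text{ maximal, and put } X_{i+1} = X_i\setminus\{x_i\}.
\]
The graph stays the same throughout; only the set to be reached shrinks. Note that $d_{k+1}$ is $\infty$ everywhere, as no price is finite for $X=\emptyset$. We will show that the optimal value from $u \in U$ is
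\begin{equation}\label{eq-value}
r(u) = \min_{1\le i\le k}\ \max\{d_i(u),\, d_i(x_i)\}.
\end{equation}

\begin{example}
The construction only uses a weighted game graph and a set of targets. Take four vertices $s,a,y,z$ of Player~$0$, the targets $y$ and $z$, and the edges
\[
s\xrightarrow{4}a,\qquad a\xrightarrow{1}y,\qquad a\xrightarrow{3}z,\qquad y\xrightarrow{5}y,\qquad z\xrightarrow{2}z.
\]
The two rounds are as follows.
\[
\begin{array}{c|c|cccc|c}
i & X_i & d_i(s) & d_i(a) & d_i(y) & d_i(z) & x_i\\ \hline
1 & \{y,z\} & 5 & 1 & 5 & 2 & y\\
2 & \{z\} & 7 & 3 & \infty & 2 & z
\end{array}
\]
We get $r(s) = 5$, attained by $i=1$, and $r(a) = 3$, attained by $i=2$. So at $a$, Player~$0$ should move to $y$ if the play began in $s$, and to $z$ if it began in $a$.
\end{example}

If Player~$0$ uses $\sigma_i$ forever, she pays at most $d_i(u)$ to reach $X_i$. By the choice of $x_i$, each return to $X_i$ then costs at most $d_i(x_i)$. This gives the upper bound.

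\begin{lemma}\label{lem-upper}
Let $1\le i\le k$. Every play~$\pi$ of $\product$ that starts in $u$ and is consistent with $\sigma_i$ satisfies $\val(\pi)\le\max\{d_i(u),d_i(x_i)\}$.
\end{lemma}

For the lower bound, we define a strategy~$\tau$ for Player~$1$ in $\product$. He stores an index $i\in\{1,\ldots,k+1\}$ and moves according to $\tau_i$. In a play starting in $u$, the initial index is the least $h$ with $d_h(u)\ge r(u)$, which exists as $d_{k+1}(u)=\infty$. Whenever a move leads to a target~$x_j$ with $j$ smaller than the stored index, he replaces the index by $j$.

The idea is that Player~$0$ can escape the cost of reaching $X_i$ only by visiting a target that was removed earlier. Player~$1$ then starts afresh from that target, and this cannot go on forever.

\begin{lemma}\label{lem-lower}
Every play~$\pi$ of $\product$ that starts in $u$ and is consistent with $\tau$ satisfies $\val(\pi)\ge r(u)$.
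\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For each $v\in V$, let $i(v)$ attain the minimum in~\eqref{eq-value} for $u=\hat v$. Let $\sigma$ be the strategy in $\arena$ that follows $\sigma_{i(v)}$ in plays starting in $v$. It is implemented by the memory $M = \{i(v)\mid v\in V\}\times Q$, of size at most $|V||Q|$, with
\[
\init(v) = \bigl(i(v),\delta(q_I,c(v))\bigr), \qquad \upd((i,q),v) = \bigl(i,\delta(q,c(v))\bigr),
\]
and with $\nxt(v,(i,q))$ the first component of $\sigma_i(v,q)$. Lemma~\ref{lem-upper} gives $\val(\sigma,v)\le r(\hat v)$. Now let $\sigma'$ be any strategy of Player~$0$. If Player~$1$ follows $\tau$ against $\sigma'$ from $v$, the resulting play has value at least $r(\hat v)$ by Lemma~\ref{lem-lower}. Hence
\[ \val(\sigma,v)\le r(\hat v)\le\val(\sigma',v) \]
for all $v\in V$, so $\sigma$ is optimal.

To compute $\sigma$, we run the procedure of Subsection~\ref{sec-reach} for $X_1,\ldots,X_k$, which takes time~$\bigo(knm)$. Building $\product$, choosing all $x_i$ and $i(v)$, and writing the $\bigo(|V|^2|Q|)$ table entries of $\sigma$ takes time~$\bigo(km)$, since $k\ge|V|$ and $m\ge n$. Finally, $knm = |V|^2|E||Q|^2|F|$.
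\end{proof}

There are games in which every optimal strategy needs $\Omega(|V||Q|)$ memory states~\cite[Example~5]{MRZ20}, so the memory bound is tight up to a constant factor. Three more facts can be read off the construction.

\begin{corollary}\label{cor-more}
In the setting of Theorem~\ref{thm-main}, the following hold.
\begin{enumerate}
\item Player~$1$ has an optimal finite-state strategy.
\item For each fixed $v\in V$, Player~$0$ can achieve the optimal value from $v$ with $|Q|$ memory states.
\item Every finite optimal value is at most $|V||Q|W$, where $W$ is the largest edge weight.
\end{enumerate}
\end{corollary}

\section{Related Work}\label{sec-related}

The closest work is that of Murano, Rubin, and Zimmermann~\cite{MRZ20}, to whom the model, the existence and computability theorem, and the use of reachability games in the product are due. Their outer operator already has the min-max shape of~\eqref{eq-value}. However, its chain of target sets is derived from the current ranking and is rebuilt in every iteration. This leads to $\bigo(k^2)$ reachability computations, and the analysis has to relate the chains of different iterations. We build a single chain with $k$ such computations.

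Subsection~\ref{sec-reach} is a version of Dijkstra's algorithm~\cite{Dij59}. Generalizations that cover games were given by Knuth~\cite{Knu77} and by Khachiyan et al.~\cite{KBB08}.

Discarding targets from which one cannot return is the principle behind the classical algorithm for B\"uchi games (see~\cite{CHP08}). Blahoudek et al.~\cite[Section~4]{BBN20} use a weighted version for consumption Markov decision processes, a probabilistic relative of consumption games~\cite{BCKN12}. Given a battery capacity, and assuming that there are no cycles of zero consumption, they repeatedly discard the reload states whose return cost exceeds the capacity. They also enforce at least one step in the way our prices do. Combining such a test with binary search for the best bound takes a number of rounds that grows with the weights, so it does not give the running time in Theorem~\ref{thm-main}. For B\"uchi conditions with a fixed bound on the number of steps between visits, positional strategies were obtained by Chatterjee and Fijalkow~\cite{CF13}. The second item of Corollary~\ref{cor-more} is a weighted counterpart.

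Removing a worst element when the best threshold is unknown is the idea behind the smallest-last ordering of Matula and Beck~\cite{MB83}. Eppstein~\cite{Epp25} formulates it for general monotone bottleneck subset problems. Our chain follows this rule, with $-d_X(x)$ as the quality of $x$ in $X$. Lemmas~\ref{lem-upper} and~\ref{lem-lower} show that this one chain provides optimal strategies for both players from all initial vertices.

\section{Conclusion}

On finite arenas with nonnegative integer weights, a regular weighted limit game is solved by one reachability computation per target of the product. Player~$0$ commits to one of the resulting positional strategies at the start of the play, while Player~$1$ switches between his finitely often. This gives a short proof of the theorem of~\cite{MRZ20} and determines the worst-case memory requirement of Player~$0$ up to a constant factor.

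Consecutive reachability computations differ in a single target, yet we start each of them from scratch. We leave open how much time can be saved by reusing their results.

\appendix
\section{Appendix}

\subsection{Proofs for Subsection~\ref{sec-reach}}

\begin{proof}[Proof of Lemma~\ref{lem-reach}]
Let $\pi = u_0u_1\cdots$ with $u_0=u$.

1. If $u$ is never settled, then $d_X(u)=\infty$ and there is nothing to show. For the other vertices, we use induction on the order in which they are settled. Just before $u$ was settled, the edge~$(u,u_1)$ had price at most $d_X(u)<\infty$: for $u\in U_0$ it was a cheapest edge, and for $u\in U_1$ the bound held for all outgoing edges. If $u_1\in X$, this says $\reach_X(\pi) = w(u,u_1)\le d_X(u)$. Otherwise, $u_1$ had been settled already, and the induction hypothesis gives
\[
\reach_X(\pi) = w(u,u_1)+\reach_X(u_1u_2\cdots) \le w(u,u_1)+d_X(u_1)\le d_X(u).
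\]

2. We first show that the final price of every vertex~$y$ is at least $d_X(y)$. If $y$ is never settled, its final price is $\infty$, because the procedure has stopped. So let $y$ be settled with label~$t$. Just before that, all unsettled vertices, including $y$, have price at least $t$. Assigning a label of at least $t$ can change an edge price only to a number that is at least $t$, so it pushes no vertex price below $t$. By induction over the remaining steps, all these vertices keep a price of at least $t$, and all labels assigned are at least $t$. In particular, the final price of $y$ is at least $t$.

Now let $\pi$ be consistent with $\tau_X$. The final price of each edge~$(u_j,u_{j+1})$ is at least that of $u_j$, by the definition of prices if $u_j\in U_0$ and by the choice of $\tau_X$ if $u_j\in U_1$. Hence it is at least $d_X(u_j)$. If $\pi$ does not visit $X$ after position~$0$, then $\reach_X(\pi)=\infty$. Otherwise, let $\ell>0$ be least with $u_\ell\in X$. Then
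\[
d_X(u_j)\le w(u_j,u_{j+1})+d_X(u_{j+1}) \ \text{ for } j<\ell-1, \qquad d_X(u_{\ell-1})\le w(u_{\ell-1},u_\ell).
\]
Chaining these inequalities gives $d_X(u)\le w(u_0\cdots u_\ell) = \reach_X(\pi)$.
\end{proof}

\subsection{Proofs for Subsection~\ref{sec-limit}}

\begin{proof}[Proof of Lemma~\ref{lem-upper}]
Let $b = \max\{d_i(u),d_i(x_i)\}$, which we may assume to be finite. By the choice of $x_i$, we have $d_i\le b$ on $X_i\cup\{u\}$. Every suffix of $\pi$ is consistent with $\sigma_i$. So repeated use of Lemma~\ref{lem-reach}.1 yields positions $0=j_0<j_1<j_2<\cdots$ such that $\pi$ is in $X_i\subseteq T$ at $j_1,j_2,\ldots$, and the infix between any two consecutive positions of this sequence has weight at most $b$. As weights are nonnegative, from every position~$j$ with $j_\ell\le j<j_{\ell+1}$ the target at position~$j_{\ell+1}$ is reached with weight at most $b$. Thus $\val(\pi)\le b$.
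\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-lower}]
The stored index starts at $h$ and never increases, so it has a final value~$i$. Let $\pi'$ be the suffix of $\pi$ from the position at which the index takes this value, and let $u'$ be its first vertex.

We claim that $d_i(u')\ge r(u)$. If $i=h$, then $u'=u$ and this is the definition of $h$. If $i<h$, then $u'=x_i$. Here the minimality of $h$ and~\eqref{eq-value} give $d_i(u)<r(u)\le\max\{d_i(u),d_i(x_i)\}$, so $d_i(x_i)\ge r(u)$.

The index does not change along $\pi'$. Hence $\pi'$ is consistent with $\tau_i$, and after its first position it avoids $T\setminus X_i = \{x_1,\ldots,x_{i-1}\}$. By Lemma~\ref{lem-reach}.2,
\[
\val(\pi)\ \ge\ \reach_T(\pi')\ =\ \reach_{X_i}(\pi')\ \ge\ d_i(u')\ \ge\ r(u). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-more}]
By the proof of Theorem~\ref{thm-main}, the optimal value from $v$ is $r(\hat v)$.

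1. Player~$1$ can follow $\tau$ in $\arena$ with the memory $\{1,\ldots,k+1\}\times Q$. This guarantees him at least $r(\hat v)$ from every $v$, and no strategy of his obtains more against $\sigma$.

2. To follow the positional strategy~$\sigma_{i(v)}$ in $\arena$, Player~$0$ only has to store the state of $\aut$.

3. In Subsection~\ref{sec-reach}, each label assigned is an edge weight, or an edge weight plus a label assigned earlier. So the $j$-th one is at most $jW$, and all finite labels are at most $nW$. By~\eqref{eq-value}, a finite $r(\hat v)$ is such a label.
\end{proof}

\end{document}
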